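\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\cP}{\mathcal P}

\title{Lotka--Volterra equations for interacting inhibitory populations of deterministic spiking neurons at large in-degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Generalized Lotka--Volterra (GLV) equations have been proposed for interacting populations of spiking neurons, on the basis of simulations and an assumed exponential transfer function. We derive both a transfer function of this kind and the equations from a network of deterministic leaky integrate-and-fire neurons. The network has any fixed number of inhibitory subnetworks of $N$ neurons, a constant suprathreshold drive, and a frozen block-random graph with in-degree of order $K=N^{1-\alpha}$, $0<\alpha<1$. Synapses are instantaneous, with a fixed amplitude that depends only on the target subnetwork. As $N\to\infty$, the GLV time scale is $\log\log K/\log K$, the growth rates are the inverse membrane time constants, and the competition coefficients are the relative connection probabilities. Our results hold with high probability up to time $K^\beta$, for any $\beta<1$. For general independent initial potentials, the equations hold after a transient, provided that repeated spikes of the same neuron are rare and each active subnetwork keeps a share of the spikes. For asynchronous initial states in the basin of a coexistence attractor, we prove these conditions and show that the network follows the attractor. For suitable connection probabilities and initial states, the rates also approximate any prescribed Lipschitz flow with a trapping ball.

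\section*{Introduction}
A network of units that communicate by pulses has as many variables as it has units, yet what one observes is usually the activity of a few large groups. In the brain these groups may be nuclei or cell assemblies, and in the striatum they are essentially inhibitory \cite{Ponzi}. It is a basic problem to decide when the firing rates of such groups obey a closed system of differential equations, and to compute this system from the neurons and their connections.

Closed rate equations are known for slow synapses \cite{Ermentrout}, for all-to-all coupled quadratic integrate-and-fire neurons with Lorentzian heterogeneity \cite{MPR}, and for stochastic neurons with a built-in transfer function \cite{LO}. Rigorous limit theorems mostly concern noisy neurons whose synapses vanish as the network grows \cite{DeMasi,Delarue}; see \cite{MV,QT} for stronger coupling. For synapses of finite amplitude, the response of a neuron to prescribed Poisson input is well understood \cite{RS,Olmi}. In a deterministic network on a frozen graph, however, Poisson input is an assumption.

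GLV equations are a popular model for competition between neuronal groups \cite{Rabinovich}. Fukai and Tanaka \cite{FT} obtained them as an approximation of a rate model. Cardanobile and Rotter \cite{CR} obtained them by a heuristic closure for point processes in which each input multiplies the firing intensity by a constant. Lagzi, Atay and Rotter \cite{LAR} proposed that they describe block-random networks of leaky integrate-and-fire neurons driven by direct current. They assumed an exponential transfer function, dropped the leak term, and found bifurcation diagrams similar to those of simulations with three subnetworks. They left open whether the description extends to any number of subnetworks, what its time scale is, and how its coefficients depend on the network size.

Here we answer these questions for inhibitory networks without delay, in which the relative couplings $a_{mn}>0$ are set by connection probabilities $a_{mn}N^{-\alpha}$. Neurons and synaptic amplitudes stay fixed as the size $N$ of the subnetworks grows. Put $K=N^{1-\alpha}$ and $g=\log K/\log\log K$. We find that a neuron of subnetwork $m$ fires at mean rate $gx_m/K$, where
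\begin{equation}\label{GLV}
\frac{dx_m}{ds}=x_m\Big(\frac1{\tau_m}-\sum_{n=1}^M a_{mn}x_n\Big),\qquad s=gt,
\end{equation}
and $\tau_m$ is the membrane time constant. Every GLV system with positive growth rates and positive competition coefficients has this form. The drive, the reset and the synaptic amplitude all drop out, in contrast with the coefficients proposed in \cite{LAR}.

The precise statements hold up to time $K^\beta$, $\beta<1$. Theorem~\ref{T1} allows general initial laws. It proves Eq~\eqref{GLV} whenever, for a while, repeated spikes have been rare and each active subnetwork has kept a share of the activity. Theorem~\ref{T2} needs no hypothesis on the trajectory. From an asynchronous initial state in the basin of a coexistence attractor, or of a boundary attractor that suppresses the absent subnetworks, the network follows Eq~\eqref{GLV} over the whole time range. Theorem~\ref{T3} uses this to build networks with prescribed dynamics. We know of no earlier rigorous derivation of GLV equations from a hard-threshold network.

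The mechanism is as follows. Under strong inhibition, a neuron reaches threshold only after an unusually long pause in its input. The density of neurons therefore rises exponentially with the distance from threshold, and the drive pushes this profile forward. This gives the growth term. A single input removes a neuron from the thin layer that is about to fire. Each spike thus removes a fraction of the layer equal to the connection probability, whatever its amplitude. This gives the competition term. The main work is to show that the network builds and maintains the profile, with a definite slope, even while the rates oscillate (Lemma~\ref{Lself}).

\section*{Materials and methods}
We consider $M$ subnetworks of $N$ neurons each. Neuron $i$ of subnetwork $m$ obeys
\begin{equation}\label{LIF}
\tau_m\dot v_i=-v_i+\mu_m-\tau_mJ_m\sum_k\xi_{ik}s_k(t),
\end{equation}
where $s_k$ is the spike train of neuron $k$, a sum of Dirac pulses. When $v_i(t-)$ equals the threshold $\theta$, the neuron fires and is reset to $v_r<\theta$. Inputs arriving at that instant act after the reset. We assume $\mu_m>\theta$ and $J_m>0$.

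\subsection*{Network structure}
The connections $\xi_{ik}\in\{0,1\}$ are independent and are drawn once. For $i$ in subnetwork $m$ and $k$ in subnetwork $n$, including $k=i$, we have $\xi_{ik}=1$ with probability $\epsilon a_{mn}$, where $a_{mn}>0$. Fix $\alpha,\beta\in(0,1)$ and put
\[
\epsilon=N^{-\alpha},\qquad K=\epsilon N,\qquad L=\log K,\qquad g=L/\log L,\qquad T=K^\beta .
\]
Only $N$ varies. ``With high probability'' means with probability tending to one as $N\to\infty$.

In a \emph{general start}, the initial potentials are independent of each other and of the graph. Within each subnetwork they have a common law on $(-\infty,\theta)$, without atoms and with mean absolute value at most $N$. This law may depend on $N$.

Let $S_m(I)$ count the spikes of subnetwork $m$ in the time interval $I$. Put $j_m=J_m/(\mu_m-\theta)$, let $\gamma$ be Euler's constant, and define $\lambda_m$ and $\psi_m$ by
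\[
\lambda_m\big(\log(j_m\lambda_m)+\gamma-1\big)=L,\qquad
\psi_m(s)=1-\exp\big(-j_m\lambda_me^{-s/\tau_m}\big).
\]
Then $\lambda_m/g\to1$. The rates will be given by the following exponential function of the filtered population spike trains:
\begin{equation}\label{transfer}
\hat x_m(t)=\frac{Ke^{\lambda_m}}{\tau_m\sqrt{2\pi\lambda_m}}\,e^{-V_m(t)},\qquad
V_m(t)=\epsilon\sum_na_{mn}\int_{(0,t]}\psi_m(t-s)\,S_n(ds).
\end{equation}

To prescribe initial rates $x^0\in[0,\infty)^M$ we use an \emph{asynchronous start}. This is the general start in which $v_i(0)$ has the law of $\mu_m-J_m\sum_se^{s/\tau_m}$, conditioned to be below $\theta$. The sum runs over a Poisson process of rate $\nu_m/\tau_m$ on $(-\infty,0]$. We account for this past input by adding $(\nu_m/\tau_m)\int_t^\infty\psi_m$ to $V_m(t)$. If $x_m^0>0$, we choose $\nu_m$ so that $\hat x_m(0)=x_m^0$, which gives $\nu_m=\lambda_m+O(1)$. If $x_m^0=0$, we take $\nu_m=2\lambda_m$. No noise acts after time zero.

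A spike is a \emph{first spike} if its neuron has not fired since time zero, and is \emph{repeated} otherwise. We use three further terms.
\begin{itemize}
\item A time interval is \emph{dispersed} if it contains at most $1/(\epsilon L)$ repeated spikes.
\item Subnetwork $m$ \emph{takes part} in an interval if, among any $\lceil L^{1/5}/\epsilon\rceil$ consecutive spikes of the network in that interval, at least $1/\epsilon$ belong to $m$.
\item For a set $\cP$ of subnetworks, let $\hat x^{\cP}$ be $\hat x$ with the components outside $\cP$ set to zero. Given $U,\eta>0$, the network \emph{follows Eq~\eqref{GLV} at time $t$ with active set $\cP$} if the solution with $x(0)=\hat x^{\cP}(t)$ satisfies, for all $m$ and $0\le s\le U$,
\begin{equation}\label{follow}
\big|\hat x^{\cP}_m(t+s/g)-x_m(s)\big|+\Big|\epsilon S_m(t,t+s/g]-\int_0^sx_m(r)\,dr\Big|\le\eta .
\end{equation}
\end{itemize}

\subsection*{Spike counts}
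When we study one subnetwork $m$, we drop its index and use $\tau_m$ as the unit of time. This changes lengths such as $T$ and $L^3$ by constant factors only. The constants $c,C>0$ do not depend on $N$. All error terms are uniform over the times and realizations considered. Put
\[
D=\log(j\lambda)+\gamma,\qquad\text{so that}\qquad D\sim\log L,\qquad\lambda D=L+\lambda .
\]

The scaled potential $X=(\mu-v)/(\mu-\theta)$ decays like $e^{-t}$, jumps up by $j$ at each input, and produces a spike when it falls to $1$. Let $X_r>1$ be its reset value, and fix $c_0>0$ with $e^{2c_0}\le\min(X_r,1+j/2)$. We will use two elementary facts.
\begin{itemize}
\item[(F1)] A neuron that fires at $t$, and not in $(t-s,t)$, has received at most $e^s/j$ inputs in $(t-s,t)$.
\item[(F2)] The spikes of one neuron are at least $2c_0$ apart. Hence all spikes of the network older than $L^2$ contribute at most $CNe^{-L^2}$ to a scaled potential, and $o(1)$ to $V$.
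\end{itemize}

Let $\Lambda$ be the measure on the time axis that gives mass $-\log(1-\epsilon a_{mn})$ to each first spike of subnetwork $n$. On negative times let $\Lambda(ds)=\nu\,ds$ for an asynchronous start, and $\Lambda=0$ otherwise. We call its distribution function $\Lambda(t)$, normalized by $\Lambda(0)=0$, the \emph{clock} of the subnetwork.

The graph can be revealed along these clocks. Give each neuron $i$ an independent Poisson process $\Pi_i$ of rate one on $(0,\infty)$. At the first spike of neuron $k$, the clock of $i$ traverses an interval, and we set $\xi_{ik}=1$ if $\Pi_i$ has a point in it. These intervals are disjoint and determined by the past, so the connections have the correct law. Call a cell $(l,l+1]$, with $l$ an integer, \emph{occupied} for $i$ if it contains a point of $\Pi_i$. The interval of one spike meets at most two cells. Thus traversing $k$ occupied cells produces at least $k/2$ inputs. For $1\le k\le R$, the probability that at most $k$ of $R$ given cells are occupied is at most
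\begin{equation}\label{cells}
\binom Rke^{-(R-k)}\le e^{-R}(e^2R/k)^k .
\end{equation}

Given a realization of the network, a \emph{test neuron} draws its own initial value and incoming connections, receives the spikes of the network, sends none, and is never reset. For an asynchronous start, its initial value is drawn without the conditioning. We write $\PP,\EE$ for its law and expectation, and $X(t)$ for its scaled potential. Its \emph{passage time} is the first $t\ge0$ at which $X(t)$ or $X(t-)$ is at most $1$, and $Q$ is the law of this time. On $(0,\infty)$ this law has no atoms, because $X(0)$ has none. An atom at zero occurs only for an asynchronous start, where Chernoff's bound gives
\begin{equation}\label{atom}
\PP(X(0)\le r)\le\exp\Big(\lambda r-\nu\int_0^\infty\psi\Big)\le\frac{C\sqrt\lambda}{K}\,e^{-\lambda(1-r)} .
\end{equation}

\begin{lemma}\label{Lcount}
With high probability, $\Lambda(I)\le CL(1+|I|)$ for every interval $I$, and $Q[0,2T]=o(1)$. Moreover, the number $S^1(I)$ of first spikes of the subnetwork satisfies
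\[
\epsilon S^1(I)=(1+o(1))KQ(I)+O(L^{-10})
\]
for all intervals $I\subset(0,2T]$. In particular, $KQ(I)\le CL(1+|I|)$ for $I\subset[0,2T]$.
\end{lemma}

\begin{proof}
The clock never exceeds $MN$. By \eqref{cells} and a union bound, with high probability every neuron has more than $2e/j$ occupied cells among any $\lceil CL\rceil$ consecutive cells in $[0,MN]$. By (F1), a first spike of the subnetwork cannot occur at $t$ if its clock has advanced by more than $CL+3$ in $(t-1,t)\cap(0,\infty)$. Every clock is comparable to $\epsilon$ times the total number of first spikes, so the first claim follows.

Let $\mathcal G_t$ contain the spikes up to $t$, together with the initial values of the neurons that have fired and the connections among them. The set of neurons that have fired equals a given set $O$ exactly when two conditions hold. First, every neuron of the network restricted to $O$ fires by time $t$. Second, no other neuron reaches threshold by time $t$ when driven by this restricted network. Given the data within $O$, the second condition constrains each outside neuron separately. Hence, given $\mathcal G_t$, the neurons that have not fired are independent test neurons conditioned on no passage up to $t$. Until the next first spike, the others evolve deterministically. The compensator of $S^1$ is therefore the continuous process
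\[
A(t)=\int_{(0,t]}\big(N-S^1(0,s)\big)\frac{Q(ds)}{1-Q[0,s]} .
\]
A simple counting process with continuous compensator $A$ equals $\Pi(A(t))$ for a Poisson process $\Pi$ of rate one, on an extended space if necessary \cite{DVJ}. By Chernoff's bound, with high probability
\[
|\Pi(u')-\Pi(u)-(u'-u)|\le C\sqrt{(u'-u)L}+CL\qquad(0\le u<u'\le2N).
\]
The first claim gives $S^1(0,2T]\le CLT/\epsilon=o(N)$. Hence $A(2T)=o(N)$, $Q[0,2T]=o(1)$, and $dA=(1+o(1))N\,dQ$. Multiplied by $\epsilon$, the Poisson error on $I$ is at most $C\sqrt{\epsilon L}\,(1+\epsilon A(I))$. This proves the formula. The last claim follows from the formula, the first claim and \eqref{atom}.
\end{proof}

From now on we work on the event of Lemma~\ref{Lcount}, for all subnetworks.

\subsection*{Exponential transfer function}
Let $Y(t)\le X(t)$ be the part of the test potential caused by first spikes. For an asynchronous start we include the past Poisson input in $Y$, which is then defined for $t<0$ too. Put
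\[
F_t(r)=\PP(Y(t)\le r),\qquad W(t)=\int_{s\le t}\psi(t-s)\,\Lambda(ds).
\]
Different first spikes use different connections, so $Y(t)$ is a sum of independent terms. It follows that $\log\EE e^{-\lambda Y(t)}=-(1+O(\epsilon))W(t)$. Since $W\le CLD$, we get
\begin{equation}\label{chernoff}
\EE e^{-\lambda Y(t)}=e^{-W(t)+o(1)},\qquad F_t(r)\le e^{\lambda r-W(t)+o(1)} .
\end{equation}
Call the time $t$ \emph{$\Omega$-regular} if
\[
|\Lambda(t-s,t]-\lambda s|\le\Omega\qquad(0\le s\le D^2).
\]
At regular times the bound \eqref{chernoff} can be made sharp by the tilting method of Bahadur and Ranga Rao \cite{BR}.

\begin{lemma}\label{Ltilt}
If $t$ is $\Omega$-regular with $1\le\Omega\le L^{2/3}$, then, uniformly for bounded $u$,
\[
\log F_t(1+u/\lambda)=u+\lambda-W(t)-\tfrac12\log(2\pi\lambda)+O(\Omega^2/\lambda)+o(1).
\]
\end{lemma}

\begin{proof}
For $\kappa\in[\lambda/2,2\lambda]$ put $z=\kappa je^{-(t-s)}$. We integrate by parts over ages $t-s\le D^2$, and use Lemma~\ref{Lcount} for larger ages. This gives
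\begin{equation}\label{moments}
\int_{s\le t}z^ke^{-z}\,\Lambda(ds)=(k-1)!\,\lambda+O(\Omega),\qquad k=1,2,3 .
\end{equation}
Let $\tilde\PP$ have density proportional to $e^{-\kappa Y(t)}$ with respect to $\PP$. The inputs remain independent. A first spike of mass $q$ now arrives with probability $qe^{-z}(1+O(\epsilon))$, and the intensity of the past Poisson input is multiplied by $e^{-z}$. By \eqref{moments}, the mean and the variance of $\kappa Y(t)$ are both $\lambda+O(\Omega)$.

By continuity we can choose $\kappa=\lambda+O(\Omega)$ so that $Z=\kappa(Y(t)-1)$ has mean zero. Lyapunov's condition follows from \eqref{moments} with $k=3$, so $Z/\sqrt\lambda$ is asymptotically standard normal. For fixed $B\ge1$, the inputs with $1/(eB)\le z\le1/B$ fill a time interval of length one, whose mass is at least $\lambda/2$. These inputs alone give
\[
|\tilde\EE e^{i\omega Z}|\le e^{-c_B\lambda\omega^2}\qquad(|\omega|\le B).
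\]
Let $f$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give $\sqrt{2\pi\lambda}\,\tilde\EE f(Z)\to\int f$, and a bound that is uniform over the translates of $f$. Apply this to $e^{i\omega z}f_0(z)$, where $f_0$ is a strictly positive function of this class, and use L\'evy's continuity theorem. We find that $\sqrt{2\pi\lambda}\,\tilde\PP(Z\in I)$ tends to $|I|$ for every bounded interval, and is bounded over all intervals of length one. With $\Phi(\kappa)=\kappa+\log\EE e^{-\kappa Y(t)}$, it follows that
\[
F_t(1+u/\kappa)=e^{\Phi(\kappa)}\,\tilde\EE[e^Z;Z\le u]=(1+o(1))\frac{e^{\Phi(\kappa)+u}}{\sqrt{2\pi\lambda}} .
\]
Finally, $\Phi'(\kappa)=0$ and $\Phi''=O(1/\lambda)$ on $[\lambda/2,2\lambda]$. Thus $\Phi(\kappa)=\Phi(\lambda)+O(\Omega^2/\lambda)$, and \eqref{chernoff} completes the proof.
\end{proof}

The proof did not use the equation defining $\lambda$, so it works with any $\lambda'\sim\lambda$ in its place. In particular, the scaled potential $Y'$ produced by stationary Poisson input of rate $\lambda'$ satisfies
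\begin{equation}\label{stationary}
\log\PP(Y'\le1-2/\lambda)=-h(\lambda')+O(D),\qquad h(u)=u\big(\log(ju)+\gamma-1\big).
\end{equation}
Note that $h(\lambda)=L$ and $h'(\lambda)=D$.

We next show that the network produces regularity by itself. Put $\delta=L^{1/4}$ and $w(t)=\Lambda(t)-\lambda t$, and consider the two crude bounds
\begin{align}
F_t(1-1/\lambda)&\le e^{\delta}/K,\label{upper}\\
F_t(1)&\ge e^{-\delta}/K.\label{lower}
\end{align}

\begin{lemma}\label{Lself}
(i) If \eqref{upper} holds on $[t,t']$, then
\[
w(t')\ge\inf_{[t-D^2,t]}w-\delta(t'-t+D^2).
\]
(ii) If \eqref{upper} and \eqref{lower} hold on $[t-L,t]$, then $t$ is $L^{2/5}$-regular.
\end{lemma}

\begin{proof}
(i) Put $\lambda'=\lambda-\delta$. Suppose that some $t''\in[t,t']$ has $\Lambda(t''-s,t'']\le\lambda's+1$ for all $s\le D^2$. The inputs to $Y(t'')$ of age less than $D^2$ are dominated by a Poisson process of rate one on the clock, run backwards from $t''$. A point at clock distance $u$ has age at least $(u-1)/\lambda'$. With probability $e^{-1}$ there is no point with $u\le1$, and then the contribution of these inputs is dominated by $Y'$. The older inputs are independent of these, and their contribution has mean $O(Le^{-D^2})=o(1/\lambda)$. By \eqref{stationary},
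\[
\log F_{t''}(1-1/\lambda)\ge-h(\lambda')-O(D)=-L+(1+o(1))D\delta,
\]
which contradicts \eqref{upper}.

Let $\tilde w(s)=w(s)+\delta s$. We have shown that each $t''\in[t,t']$ has an $s\le D^2$ with $\tilde w(t''-s)<\tilde w(t'')-1$. Choose $t''$ where $\tilde w$ is within $1$ of its infimum on $[t,t']$. Then $t''-s<t$, so $\inf_{[t-D^2,t]}\tilde w\le\tilde w(t')$. This proves (i).

(ii) \emph{An averaging inequality.} Let $G$ be a standard Gumbel variable minus its mean $\gamma$, and put $\Theta=\max(0,D+G)$. Then $\mathbb P(\Theta>s)=\psi(s)$ for $s\ge0$, and $\lambda\,\mathbb E\Theta=L+\lambda+o(1)$. Hence $W(t')=\mathbb E\Lambda(t'-\Theta,t']$, that is,
\begin{equation}\label{average}
W(t')-L-\lambda=w(t')-\mathbb Ew(t'-\Theta)+o(1).
\end{equation}
By \eqref{chernoff} and \eqref{lower}, we get $w(t')\le\mathbb Ew(t'-\Theta)+2\delta$ on $[t-L,t]$.

Put $\ell=D^3$ and cut $[t-L,t]$, backwards from $t$, into closed blocks of length $3\ell$. Let $I$ be a block and $I^+$ the next one, and let $\omega,\omega^+$ be the oscillations of $w$ on them. Take $t'\in I^+$ and $s$ in the middle third of $I$. Iterate the inequality $k=\lfloor(t'-s)/D\rfloor\asymp D^2$ times along the walk $t'-\Theta_1-\Theta_2-\cdots$, stopped if it leaves $I\cup I^+$. Outside an event of probability $e^{-c\ell}$, the walk ends at $t'-kD-G_1-\dots-G_k$, and this point lies in $I$. Since $|w(t_1)-w(t_2)|\le CL(1+|t_1-t_2|)$, the exceptional event contributes $o(1)$ by the Cauchy--Schwarz inequality. Thus
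\begin{equation}\label{walk}
w(t')\le\mathbb Ew(\zeta)+CD^2\delta,
\end{equation}
where $\zeta$ is $t'-kD-G_1-\dots-G_k$ conditioned to lie in $I$. The density of $(G_1+\dots+G_k)/\sqrt k$ converges uniformly to a normal density \cite[XV.5]{Feller}. Therefore $\zeta$ has density at least $c/D$ on $[s-D,s]$.

\emph{Decay of large oscillations.} Let $\underline w$ and $\overline w$ be the infimum and supremum of $w$ on $I$. By (i) and \eqref{walk},
\[
\underline w-C\ell\delta\le w\le\overline w+C\ell\delta\qquad\text{on }I^+.
\]
If $w\ge\underline w+\omega/2$ on the middle third of $I$, then (i) improves the lower bound by $\omega/2$. Otherwise, choose $s$ in the middle third with $w(s)<\underline w+\omega/2$. Since $\Lambda$ is nondecreasing, $w\le\overline w-\omega/4$ on $[s-r,s]$, where $r=\min(1,\omega/(4\lambda))$. Then \eqref{walk} improves the upper bound by $c\omega r/D$. In both cases,
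\[
\omega^+\le\omega-\frac{c\,\omega}{D}\min\Big(1,\frac\omega\lambda\Big)+C\ell\delta .
\]
As long as $\omega\ge L^{2/3}/4$, the oscillation falls by at least $cL^{1/3}$ per block. Once it is below $L^{2/3}/2$, it stays there. It starts below $CL\ell$, so this takes a time $O(L^{2/3}\ell^2)=o(L)$. Hence every time in $[t-L/2,t]$ is $L^{2/3}$-regular.

\emph{Decay of small oscillations.} On this last interval, Lemma~\ref{Ltilt} and the two crude bounds give $|W-L-\lambda|\le\delta':=CL^{1/3}D$. By \eqref{average}, the averaging inequality now holds in both directions. So does \eqref{walk}, with $\delta'$ in place of $\delta$. Take $s$ to be the midpoint of $I$. The laws of $\zeta$ for any two points of $I^+$ then have a common part of mass $c$, and so
\[
\omega^+\le(1-c)\omega+CD^2\delta' .
\]
On the final block this gives $\omega\le CL^{1/3}D^3\le L^{2/5}$.
\end{proof}

\subsection*{Lotka--Volterra equations}
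We now pass from the profile to the spikes. Put
\[
y(t)=\frac{Ke^{\lambda-W(t)}}{\sqrt{2\pi\lambda}} .
\]
If $(t-L^2,t]$ is dispersed, then $V(t)=W(t)+o(1)$ by (F2). In that case $y(t)=(1+o(1))\tau_m\hat x_m(t)$.

\begin{lemma}\label{Lshort}
Fix $U$. Let $t\ge L^2$, or $t\ge0$ for an asynchronous start, with $t+U/\lambda\le2T$. Suppose that $t$ is $L^{2/5}$-regular and that $(t-L^2,t+U/\lambda]$ is dispersed. Put $H(u)=\exp\big(u-\Lambda(t,t+u/\lambda]\big)$. Then, for $0\le u\le U$,
\begin{align}
y(t+u/\lambda)&=(1+o(1))\,y(t)H(u),\label{ystep}\\
\epsilon S_m(t,t+u/\lambda]&=y(t)\int_0^uH(r)\,dr+o(1+y(t)).\label{Sstep}
\end{align}
\end{lemma}

\begin{proof}
Between $t$ and $t+u/\lambda$, the new spikes add $\Lambda(t,t+u/\lambda]+o(1)$ to $W$. The contribution of the earlier ones decreases at speed $\lambda+O(L^{2/5})$, by \eqref{moments} with $k=1$. This proves \eqref{ystep}.

Put $p=y(t)/K$. Lemma~\ref{Ltilt} gives $F_t(e^{u/\lambda})=(1+o(1))pe^u$ for bounded $u$. Let $\mathcal B$ be the event that $X(0)\le N^2$ and that the test neuron has no connection from a neuron with a repeated spike in $(t-L^2,t+U/\lambda]$. Then $\PP(\mathcal B)=1-o(1)$, and $X(t)-Y(t)\le\lambda^{-2}$ on $\mathcal B$. By Harris' inequality \cite{Harris}, two decreasing events of independent variables are positively correlated. Hence $\PP(\mathcal B^c,\,Y(t)\le r)=o(F_t(r))$, and
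\begin{equation}\label{profile}
\PP\big(\mathcal B,\ 1<X(t)\le e^{u/\lambda}\big)=p(e^u-1)+o(p).
\end{equation}

We claim that the probability of having $1<X(t)\le e^{U/\lambda}$ and a passage time $s\le t$ is $o(p+1/K)$. There are three cases.
\begin{enumerate}
\item The event $s\le t-L^2$ has probability $o(1)$. It is independent of the part of $Y(t)$ caused by later first spikes. This part is at most $e^{U/\lambda}$ with probability $O(p)$, because the rest of $Y(t)$ is independent of it and is below $\lambda^{-2}$ with probability $1-o(1)$.
\item The event $t-L^2<s\le t-c_0$ has probability at most $CL^3/K$. Independently of it, the first spikes in $(t-c_0,t]$ must deliver at most $C$ inputs. By regularity, this has probability at most $e^{-c\lambda}$.
\item If $s>t-c_0$, an input must arrive in $[s,t]$. For $s>0$ this gives $X(t)\ge(1+j)e^{-c_0}>e^{U/\lambda}$, which is excluded. For $s=0$ it forces $X(0)\le1-j/2$, which has probability $o(1/K)$ by \eqref{atom}.
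\end{enumerate}
Thus \eqref{profile} remains true, with error $o(p+1/K)$, if we also require no passage up to $t$.

Such a neuron, with $X(t)=e^{r/\lambda}$ and $0<r\le u$, has its passage by time $t+u/\lambda$ exactly when it receives no input in $(t,t+r/\lambda)$. On $\mathcal B$, these inputs come from neurons that first fire after $t$. By (F2), such neurons play no role in $\mathcal B$, so their connections are independent of all the conditions imposed so far. The probability of no input is $e^{-\Lambda(t,t+r/\lambda)}$, which is monotone in $r$ and bounded by one. Passages on $\mathcal B^c$ require $Y(t)\le e^{U/\lambda}$ and contribute $o(p)$. Integration by parts therefore gives
\[
Q(t,t+u/\lambda]=p\int_0^uH(r)\,dr+o(p+1/K).
\]
Lemma~\ref{Lcount} and the bound on repeated spikes now give \eqref{Sstep}.
\end{proof}

The next statement concerns all subnetworks at once, and uses the original unit of time.

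\begin{lemma}\label{LLV}
Fix $U,\eta>0$. Suppose that every $m\in\cP$ has $\hat x_m(t)\le C$ and satisfies the hypotheses of Lemma~\ref{Lshort} on a window covering $[t,t+U/g]$. Suppose that the other subnetworks emit at most $1/(\epsilon L)$ spikes in $(t,t+U/g]$. Then, for large $N$, the network follows Eq~\eqref{GLV} at time $t$ with active set $\cP$.
\end{lemma}

\begin{proof}
Put $\sigma_m(s)=\epsilon S_m(t,t+s/g]$. Over this interval, the clock of subnetwork $m$ advances by $\sum_na_{mn}\sigma_n(s)+o(1)$. In Lemma~\ref{Lshort}, the time $s/g$ corresponds to $u=(1+o(1))s/\tau_m$. Hence, for all $m$,
\[
\sigma_m(s)=\hat x_m^{\cP}(t)\int_0^s\exp\Big(\frac r{\tau_m}-\sum_na_{mn}\sigma_n(r)\Big)\,dr+o(1).
\]
The functions $\int_0^sx_m$ satisfy the same equations without the error. The integrand is Lipschitz in $\sigma\ge0$, so Gr\"onwall's inequality gives $\sigma_m(s)=\int_0^sx_m+o(1)$. The other term in \eqref{follow} is then $o(1)$ by \eqref{ystep}.
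\end{proof}

\subsection*{Repeated spikes}
A neuron that fires again uses the same targets as before. The last lemma shows that this is rare when the clock runs fast enough.

\begin{lemma}\label{Lrepeat}
With high probability, the following holds for all $t\in[0,2T]$. If $(t-D,t]$ is dispersed and $\Lambda(t-s,t]\ge\lambda s-L^{2/3}$ for $0\le s\le D$, then the subnetwork has at most $L^{-5}/\epsilon$ repeated spikes in $(t,t+c_0]$.
\end{lemma}

\begin{proof}
For an integer $1\le l\le CLT$, stop the network when the clock first reaches or exceeds $l$. Let $O_l$ be the set of neurons of the subnetwork that have fired by then, so that $|O_l|\le CLT/\epsilon$. Let $O_l'$ consist of the $\lceil L^2/\epsilon\rceil$ among them that fired last, or of all of them if there are fewer. Beyond $l+1$, the processes $\Pi_i$ of the subnetwork are independent of these sets. Consider two counts:
\begin{itemize}
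\item the neurons of $O_l$ with at most $2e^{D+c_0}/j=O(\lambda)$ occupied cells among the $\lfloor L\rfloor$ cells after $l+1$;
\item the neurons of $O_l'$ with at most $2e^{2c_0}/j$ occupied cells among the $\lfloor c_0\lambda/2\rfloor$ cells after $l+1$.
\end{itemize}
Both counts are conditionally binomial. By \eqref{cells}, their success probabilities are at most $e^{-L+O(\lambda\log D)}=K^{-1+o(1)}$ and $e^{-c\lambda}$. Since $\beta<1$, both means are $o(L^{-5}/\epsilon)$. Each count therefore exceeds $L^{-5}/(2\epsilon)$ with probability at most $\exp(-L^{-5}/(2\epsilon))$. With high probability this happens for no $l$.

By (F2), a neuron with a repeated spike in $(t,t+c_0]$ has only one spike there, and its previous spike occurred at some $t'\le t-c_0$. If $t'\le t-D$, then by (F1) it is included in the first count for $l=\lfloor\Lambda(t-D)\rfloor+1$. Here we use $\Lambda(t-D,t]\ge L+3$. If $t'>t-D$, it is included in the second count for $l=\lfloor\Lambda(t-c_0)\rfloor+1$, because $(t-D,t]$ contains fewer than $L^2/\epsilon$ spikes.
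\end{proof}

\section*{Results}
Throughout this section the network is the inhibitory network \eqref{LIF}, with $\epsilon=N^{-\alpha}$ and $T=K^\beta$ for fixed $\alpha,\beta\in(0,1)$. The statements use the original unit of time.

\subsection*{Any number of subnetworks}
The first theorem shows that the equations and their time scale do not depend on a special initial state. Its hypotheses only count spikes. They prescribe neither a firing rate nor a distribution of membrane potentials.

\begin{theorem}\label{T1}
Take a general start, fix $U,\eta>0$, and put $\Delta=(\log L)^4$. With high probability, the following holds for every $t\in[L^3,T]$ such that $[t-L^3,t+1]$ is dispersed.
\begin{enumerate}
\item[(a)] Suppose that each subnetwork of a set $\cP$ takes part in $[t-L^3,t]$, and that the others emit at most $1/(\epsilon L)$ spikes in $(t,t+U/g]$. Then the network follows Eq~\eqref{GLV} at time $t$ with active set $\cP$.
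\item[(b)] For every $m$, the mean inhibition $\frac{\epsilon}{g\Delta}\sum_na_{mn}S_n(t-\Delta,t]$ is at least $1/\tau_m-\eta$. It is at most $1/\tau_m+\eta$ if subnetwork $m$ takes part in $[t-2\Delta,t]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $m$ and use its unit of time, in which $\Delta\asymp D^4$.

\emph{The bound \eqref{upper}.} Let $t'\in[t-L^2,t]$ and $I=(t'-L^2,t']$. Call a neuron old if its first spike precedes $I$, and new if its first spike lies in $I$. Consider two events for the test neuron.
\begin{itemize}
\item It has no passage before $I$, it has $X(0)\le N^2$, and it has no connection from an old neuron that fires in $I$.
\item The first spikes in $I$ contribute at most $1-1/\lambda$ to $X(t')$, and it has no connection from a new neuron with a repeated spike in $I$.
\end{itemize}
These events are independent. The first has probability $1-o(1)$. By Harris' inequality, the second has probability at least $(1-o(1))F_{t'}(1-1/\lambda)$. Together they imply $X(t')<1$ by (F2), and hence a passage in $I$. Thus $F_{t'}(1-1/\lambda)\le2Q(I)\le CL^3/K$, which gives \eqref{upper}.

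By Lemma~\ref{Lself}(i) and Lemma~\ref{Lcount}, every $t'\in[t-L^2/2,t]$ now satisfies
\begin{equation}\label{enough}
\Lambda(t'-\Delta,t']\ge\lambda\Delta-CLD^2-2\delta\Delta=(1-o(1))\lambda\Delta .
\end{equation}
This proves the lower bound in (b).

\emph{The bound \eqref{lower}.} Let $t'\in[t-L^2/2,t]$, and suppose that $m$ takes part in $[t'-\Delta,t']$. By \eqref{enough}, this interval contains the last $\lceil L^{1/5}/\epsilon\rceil$ spikes up to $t'$. Let the earliest of them occur at time $s$. At least $1/(2\epsilon)$ of them are first spikes of $m$, so $Q[s,t']\ge1/(3K)$ by Lemma~\ref{Lcount}. A passage in $[s,t']$ requires $Y(s-)e^{-(t'-s)}\le1$. If this inequality holds and no first spike in $[s,t']$ reaches the test neuron, then $Y(t')\le1$. These two events are independent, so
\[
F_{t'}(1)\ge\frac{e^{-\Lambda[s,t']}}{3K}\ge\frac{e^{-CL^{1/5}}}{3K}\ge\frac{e^{-\delta}}K .
\]

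If $m$ takes part in $[t-2\Delta,t]$, then \eqref{chernoff} gives $W\le(1+o(1))\lambda D$ on $[t-\Delta,t]$. The integral of $W$ over this interval is at least $(1-o(1))D\,\Lambda(t-\Delta,t-D^2]$. Since $\Lambda(t-D^2,t]=o(\lambda\Delta)$, the upper bound in (b) follows.

\emph{Proof of (a).} For $m\in\cP$, both crude bounds hold on $[t-L^2/2,t]$. By Lemma~\ref{Lself}(ii), every $t'\in[t-L,t]$ is $L^{2/5}$-regular, so Lemma~\ref{Lshort} applies there. It remains to bound $y(t)$.

Let $y_0$ be a large constant. If $y(t')\ge y_0$, then $\Lambda(t',t'+1/\lambda]\ge3$. Otherwise $H\ge e^{-3}$ on $[0,1]$, and by \eqref{Sstep} the spikes of $m$ alone would advance its clock by more than $3$. Now \eqref{ystep} gives, for any value of $y(t')$,
\[
y(t'+1/\lambda)\le\max\big(y(t')/2,\ 3y_0\big).
\]
We always have $y\le Ke^\lambda$. After $\lceil3L\rceil$ such steps, which take a time $O(D)$, we get $y(t)\le3y_0$. Lemma~\ref{LLV} completes the proof.
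\end{proof}

\subsection*{Attractors}
We now verify the hypotheses of Theorem~\ref{T1} from the initial state alone. For a nonempty set $\cP$, let $\mathcal O$ be the set of $x$ with $x_m>0$ for $m\in\cP$ and $x_m=0$ otherwise. The attractor below may be a fixed point, a limit cycle or a chaotic set. When $\cP$ contains all subnetworks, condition \eqref{suppress} is empty.

\begin{theorem}\label{T2}
Let $\Gamma\subset\mathcal O$ be a compact invariant set of Eq~\eqref{GLV} that is asymptotically stable within $\mathcal O$, and suppose that
\begin{equation}\label{suppress}
\sum_na_{mn}x_n>1/\tau_m\qquad(x\in\Gamma,\ m\notin\cP).
\end{equation}
Let $x^0\in\mathcal O$ lie in its basin, and fix $U,\eta>0$. There is a constant $s_0$ such that, for the asynchronous start with rates $x^0$, with high probability:
\begin{enumerate}
\item[(a)] the network follows Eq~\eqref{GLV} with active set $\cP$ at every $t\in[0,T]$;
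\item[(b)] $\hat x^{\cP}(t)$ is within $\eta$ of $\Gamma$ for all $t\in[s_0/g,T]$;
\item[(c)] the hypotheses of Theorem~\ref{T1}(a), including dispersion, hold at every $t\in[L^3,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Neighborhoods are taken within $\mathcal O$. Decrease $\eta$ so that the closed $\eta$-neighborhood of $\Gamma$ is compact and \eqref{suppress} holds on it. Choose $\eta'>0$ so that the closed $\eta'$-neighborhood lies in the basin and its orbits stay within $\eta/2$ of $\Gamma$. Let $\mathcal N$ consist of this neighborhood and the point $x^0$. Choose $s_0$ so that the flow over time $s_0$ maps $\mathcal N$ to within $\eta'/2$ of $\Gamma$.

Put $t_k=ks_0/g$. On the events of Lemmas~\ref{Lcount} and~\ref{Lrepeat}, we prove the following by induction, as long as $t_k\le T+2$.
\begin{itemize}
\item[(I1)] $\hat x^{\cP}(t_k)\in\mathcal N$.
\item[(I2)] For $m\in\cP$, the bounds \eqref{upper} and \eqref{lower} hold at all $t\le t_k$.
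\item[(I3)] For $m\notin\cP$, in its own unit of time, $\Lambda(t-s,t]\ge(1+c)\lambda s-C$ for all $t\le t_k$ and $s\ge0$.
\item[(I4)] Every subinterval of $[0,t_k]$ of length at most $L^3+1$ is dispersed.
\end{itemize}
For $k=0$, (I2) follows from Lemma~\ref{Ltilt}, since all $t\le0$ are $O(D^2)$-regular and have $y(t)=\tau_mx_m^0$. The other statements are immediate.

Assume the four statements for $k$. By Lemma~\ref{Lself}(ii), every $t\le t_k$ is $L^{2/5}$-regular for $m\in\cP$. With (I3) and (I4), Lemma~\ref{Lrepeat} then applies to all subnetworks at all $t\in[0,t_k]$. Hence there are $O(L^{-5}/\epsilon)$ repeated spikes per unit time, up to a fixed positive time beyond $t_k$. This gives (I4) for $k+1$, and the dispersion required in Lemma~\ref{Lshort}.

For $m\notin\cP$ and $0\le t\le t_k$, (I3) gives $W(t)=\mathbb E\Lambda(t-\Theta,t]\ge(1+c)L-C$. By \eqref{chernoff},
\[
KQ(t,t+c_0]\le KF_t(e^{c_0})\le K^{-c/2}.
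\]
By Lemma~\ref{Lcount}, such a subnetwork has $O(L^{-10}/\epsilon)$ first spikes in $(t,t+c_0]$.

Lemma~\ref{LLV} now shows that the network follows Eq~\eqref{GLV} over $[t_k,t_{k+1}]$, with an error $o(1)$ that is uniform in $k$. Thus $\hat x^{\cP}(t_{k+1})$ is within $\eta'$ of $\Gamma$, which gives (I1). For $m\in\cP$, the clock advances by $O(1)$ during the step, and $y$ stays between two positive constants. All times in the step are therefore $2L^{2/5}$-regular, and Lemma~\ref{Ltilt} gives (I2).

For $m\notin\cP$, condition \eqref{suppress} shows that the clock has mean speed at least $(1+c)\lambda$ over each step after the first. On negative times its speed is $2\lambda$. The first step and at most two incomplete steps cost $O(1)$ in total. This gives (I3), with constants independent of $k$, and closes the induction.

Statement (b) follows from the choice of $\eta'$. Lemma~\ref{LLV} now applies at every $t\in[0,T]$, which gives (a). In each step the network emits at most $C/\epsilon$ spikes, and each $m\in\cP$ emits at least $c/\epsilon$. So these subnetworks take part, and the other hypotheses in (c) were verified above.
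\end{proof}

The first step of the induction does not use $\Gamma$. Thus every asynchronous start follows Eq~\eqref{GLV} at time zero, over any fixed span $U$, with active set $\{m:x_m^0>0\}$.

\subsection*{III scenario}
Take $M=3$, $\tau_m=1$, and the May--Leonard matrix \cite{ML} used in \cite{LAR},
\[
(a_{mn})=\begin{pmatrix}1&a&b\\ b&1&a\\ a&b&1\end{pmatrix},\qquad a,b>0 .
\]
Here $a$ and $b$ scale the connection probabilities.

\begin{corollary}
Each of the following holds with high probability.
\begin{enumerate}
\item Let $a+b<2$. From an asynchronous start with positive rates, all three rates $\hat x_m$ come within $\eta$ of $1/(1+a+b)$ in time $O(1/g)$ and stay there until $T$.
\item Let $a,b>1$. From an asynchronous start with exactly one positive rate, that rate comes within $\eta$ of $1$, and the network follows Eq~\eqref{GLV} with this single active subnetwork until $T$.
\item Let $\min(a,b)<1$ and take a general start. For every $t\in[L^3,T]$ such that $[t-L^3,t+1]$ is dispersed, at least two subnetworks fire in $[t-2\Delta,t]$.
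\end{enumerate}
\end{corollary}

\begin{proof}
The symmetric part of the matrix has eigenvalues $1+a+b$ and $1-(a+b)/2$. For $a+b<2$ it is positive definite, so $\sum_m(x_m-x^*\log x_m)$, with $x^*=1/(1+a+b)$, is a strict Lyapunov function on the open orthant. For $a,b>1$, each unit vector satisfies \eqref{suppress}. The first two claims follow from Theorem~\ref{T2}.

For the third, suppose that only subnetwork $n$ fires in $[t-2\Delta,t]$. Then it takes part in this interval, and Theorem~\ref{T1}(b) bounds its mean scaled rate on $(t-\Delta,t]$ by $1+\eta$. Some other subnetwork therefore receives mean inhibition at most $(1+\eta)\min(a,b)$. For small $\eta$ this contradicts the lower bound in Theorem~\ref{T1}(b).
\end{proof}

For $a+b>2$ and $\min(a,b)<1$, typical solutions of the May--Leonard equations switch more and more slowly. From an asynchronous start, a large network reproduces any fixed number of these switches. By the third claim, however, no subnetwork can fire alone for a time $2(\log\log K)^4$ once the activity has been dispersed for long enough. This is consistent with the saturation of the period observed in \cite{LAR}.

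\subsection*{Prescribed dynamics}
Vector fields built from exponentials can be embedded in GLV systems \cite{BG}, and this gives approximations of arbitrary flows over finite times \cite{AFP}. The embedding lies on an invariant manifold that need not attract, so small errors could accumulate across it. For identical neurons, the explicit transfer function \eqref{transfer} rules this out.

\begin{theorem}\label{T3}
Let $f$ be a Lipschitz vector field on $\mathbb R^d$, with flow $\varphi$, that points strictly inward on the boundary of a closed ball $\mathbb B$. Fix $\eta>0$, and let all subnetworks share the same $\mu$, $J$ and $\tau=1$. There are $M>d$, a positive matrix $(a_{mn})$ and constants $r,\rho>0$ with the following property. Put
\[
q_i(t)=\frac1r\log\frac{\hat x_i(t)}{\hat x_M(t)},\qquad i=1,\dots,d .
\]
For every $q^0\in\mathbb B$ there is an asynchronous start with $q(0)=q^0$ such that, with high probability, for all $t\in[0,T]$ the point $q(t)$ is within $\eta$ of $\mathbb B$ and
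\[
\big|q\big(t+s/(\rho g)\big)-\varphi_s(q(t))\big|\le\eta\qquad(0\le s\le1).
\]
\end{theorem}

\begin{proof}
For any $r>0$, the functions $e^{\mathbf k\cdot q}$ with $|\mathbf k|\le r$ span a dense subspace of $C(\mathbb B)$, because difference quotients in $\mathbf k$ approximate all monomials. Choose vectors $\mathbf k_n,\mathbf u_n$, $1\le n\le M$, with $|\mathbf k_n|\le r$, so that $\tilde f(q)=\sum_n\mathbf u_ne^{\mathbf k_n\cdot q}$ is within $r$ of $f$ on $\mathbb B$. By adding zero terms, we may assume that $\mathbf k_M=0$ and that $\mathbf k_i$ is $r$ times the $i$th unit vector for $i\le d$. Put
\[
a_{mn}=1-\rho M\,\mathbf k_m\cdot\mathbf u_n,
\]
which is positive for small $\rho$. The points $x_m=\Sigma\,e^{\mathbf k_m\cdot q}/\sum_ne^{\mathbf k_n\cdot q}$, with $\Sigma>0$, form a manifold $\mathcal M$ that is invariant under Eq~\eqref{GLV}. On its subset $\mathcal N=\{q\in\mathbb B,\ |\Sigma-1|\le r\}$ the equations read
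\[
\frac{dq}{ds}=\frac{\rho M\Sigma\,\tilde f(q)}{\sum_ne^{\mathbf k_n\cdot q}}=\rho\big(f(q)+O(r)\big),\qquad
\frac{d\Sigma}{ds}=\Sigma(1-\Sigma)+O(\rho).
\]
The constant in $O(r)$ depends only on $f$ and $\mathbb B$. Choose first $r$ and then $\rho$ small. The flow over time $s_0=1/\rho$ then maps $\mathcal N$ into its interior relative to $\mathcal M$. By Gr\"onwall's inequality, its $q$-component stays within $\eta/2$ of $\varphi_{\rho s}$ for $s\le s_0$.

Let $x^0$ be the point with $\Sigma=1$ and $q=q^0$. In \eqref{transfer}, both $\lambda$ and $\psi$ are common to all subnetworks, while $a_{mn}$ and $\nu_m$ depend on $m$ only through affine functions of $\mathbf k_m$. The same is therefore true of $\log\hat x_m(t)$. This means that $\hat x(t)\in\mathcal M$ exactly, for all $t$. Hence an error $o(1)$ in one step cannot carry $\hat x(t_{k+1})$ out of $\mathcal N$, and the induction in the proof of Theorem~\ref{T2} applies with this $\mathcal N$ and all subnetworks active. It shows that, for all $t\le T$, the point $\hat x(t)$ is within $o(1)$ of $\mathcal N$ and the network follows Eq~\eqref{GLV} over the span $s_0$ with error $o(1)$. This proves the claim.
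\end{proof}

For example, $f$ may be the Lorenz field, cut off outside a trapping ball.

\section*{Discussion}
For inhibitory networks with fixed synapses and large in-degree, the GLV description proposed in \cite{LAR} is exact in the limit, for any number of subnetworks, under the conditions of Theorem~\ref{T1} or Theorem~\ref{T2}. The assumed exponential transfer function emerges from the dynamics, but its argument is not the mean membrane potential. The filter $\psi_m$ in \eqref{transfer} stays close to one for a time of about $\tau_m\log g$, which is much longer than the GLV time $1/g$. On the GLV time scale, the leak therefore acts only through a constant growth rate. For the same reason, each spike multiplies the rate of subnetwork $m$ by about $1-\epsilon a_{mn}$, which is a rule of the kind postulated in \cite{CR}. The bifurcation parameters of the limit are the numbers of synapses and the membrane time constants.

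The results have several limits. We have not treated excitatory subnetworks, delays, a fixed connection probability, or amplitudes that depend on the presynaptic subnetwork. The convergence is logarithmic, and the mechanism needs $j_m\lambda_m$ to be large. We therefore make no claim about accuracy at the parameters simulated in \cite{LAR}, where the weights were varied. The time $K^\beta$ contains polynomially many membrane time constants, but it is shorter than the mean interspike interval of a single neuron, which is of order $K/g$. Finally, we proved dispersion only for the asynchronous starts of Theorems~\ref{T2} and~\ref{T3}. Whether a general start, such as uniformly distributed potentials, always enters a dispersed regime remains open.

\begin{thebibliography}{99}
\bibitem{Ponzi} A. Ponzi and J. Wickens. Sequentially switching cell assemblies in random inhibitory networks of spiking neurons in the striatum. \emph{J. Neurosci.}, 30:5894--5911, 2010.
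\bibitem{Ermentrout} B. Ermentrout. Reduction of conductance-based models with slow synapses to neural nets. \emph{Neural Comput.}, 6:679--695, 1994.
\bibitem{MPR} E. Montbri\'o, D. Paz\'o and A. Roxin. Macroscopic description for networks of spiking neurons. \emph{Phys. Rev. X}, 5:021028, 2015.
\bibitem{LO} C. Lienkaemper and G. K. Ocker. Diverse mean-field dynamics of clustered, inhibition-stabilized Hawkes networks via combinatorial threshold-linear networks. arXiv:2506.06234, 2025.
\bibitem{DeMasi} A. De Masi, A. Galves, E. L\"ocherbach and E. Presutti. Hydrodynamic limit for interacting neurons. \emph{J. Stat. Phys.}, 158:866--902, 2015.
\bibitem{Delarue} F. Delarue, J. Inglis, S. Rubenthaler and E. Tanr\'e. Particle systems with a singular mean-field self-excitation. Application to neuronal networks. \emph{Stochastic Process. Appl.}, 125:2451--2492, 2015.
\bibitem{MV} J. MacLaurin and P. Vilanova. The hydrodynamic limit of neural networks with balanced excitation and inhibition. arXiv:2412.17273, 2024.
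\bibitem{QT} C. Qui\~ninao and J. Touboul. Balanced dynamics in strongly coupled networks. arXiv:2501.11769, 2025.
\bibitem{RS} M. J. E. Richardson and R. Swarbrick. Firing-rate response of a neuron receiving excitatory and inhibitory synaptic shot noise. \emph{Phys. Rev. Lett.}, 105:178102, 2010.
\bibitem{Olmi} S. Olmi, D. Angulo-Garcia, A. Imparato and A. Torcini. Exact firing time statistics of neurons driven by discrete inhibitory noise. \emph{Sci. Rep.}, 7:1577, 2017.
\bibitem{Rabinovich} M. Rabinovich, A. Volkovskii, P. Lecanda, R. Huerta, H. D. I. Abarbanel and G. Laurent. Dynamical encoding by networks of competing neuron groups: winnerless competition. \emph{Phys. Rev. Lett.}, 87:068102, 2001.
\bibitem{FT} T. Fukai and S. Tanaka. A simple neural network exhibiting selective activation of neuronal ensembles: from winner-take-all to winners-share-all. \emph{Neural Comput.}, 9:77--97, 1997.
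\bibitem{CR} S. Cardanobile and S. Rotter. Multiplicatively interacting point processes and applications to neural modeling. \emph{J. Comput. Neurosci.}, 28:267--284, 2010.
\bibitem{LAR} F. Lagzi, F. M. Atay and S. Rotter. Bifurcation analysis of the dynamics of interacting populations of spiking networks. arXiv:1809.04877, 2018.
\bibitem{DVJ} D. J. Daley and D. Vere-Jones. \emph{An Introduction to the Theory of Point Processes}, volume II. Springer, 2nd edition, 2008.
\bibitem{BR} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31:1015--1027, 1960.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, 2nd edition, 1971.
\bibitem{Harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.
\bibitem{ML} R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. \emph{SIAM J. Appl. Math.}, 29:243--253, 1975.
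\bibitem{BG} L. Brenig and A. Goriely. Universal canonical forms for time-continuous dynamical systems. \emph{Phys. Rev. A}, 40:4119--4122, 1989.
\bibitem{AFP} G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. arXiv:2103.03405, 2021.
\end{thebibliography}

\end{document}
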